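# How Many States Need Attention? The Minimax Label Complexity of Importance-Weighted Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Bulitko and Greiner bounded the loss of a classifier-based policy by its importance-weighted error, summed over the whole state space. We determine how many states must be labelled to obtain such a guarantee when no available classifier is perfect. Let $H$ be the effective horizon, $G$ the largest importance, and $d$ the Natarajan dimension of the class. Suppose that, whichever policy generates the states, some classifier has discounted importance-weighted error at most $\Lambda$ and unweighted error at most $M/H$ per step. We prove that coming within $\varepsilon$ of its weighted error takes
$$\tilde\Theta\left(dH\left[1+\frac{(1+M)G}{\varepsilon}+\frac{M\Lambda G}{\varepsilon^2}\right]\right)$$
labelled states. The upper bound allows any finite action set, does not depend on the number of states, and assumes no covering distribution. Thus the weighted error governs the loss, while the unweighted error governs how quickly the labelling cost grows with the horizon.

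**Key Words:** reinforcement learning, state importance, cost-sensitive classification, label complexity.

**Category:** I.2.6 [Artificial Intelligence]: Learning

## 1 Introduction

In tasks such as steering a vehicle or scheduling a factory, a planner can often evaluate the actions at one state but is too slow to be consulted at every step. Classification-based reinforcement learning (RL) consults the planner on a limited set of training states and lets a classifier make the remaining decisions.

Consider a delivery robot. Turning the wrong way beside a staircase is expensive, whereas passing a pillar on the left when the planner passes it on the right costs nothing. [Li et al., 2007] formalized this difference as *state importance*. Their Theorem 3 bounds the loss of a policy by its importance-weighted classification error. The bound sums over every state and treats two actions. It does not say which states, or how many, should be labelled.

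We answer the last question up to logarithmic factors, without assuming that any available classifier is optimal. The answer depends on the harmless disagreements as well as the costly ones. After passing the pillar on the left, the robot may be in a region where it has no training data. Known methods guard against this by training a new classifier for every time step, or by paying for the cardinality of the class. We show that the price depends only on how often a good classifier disagrees with the planner, and that this price is unavoidable.

Section 2 fixes notation. Section 3 states the learning problem and discusses earlier work. Section 4 gives the algorithm, its guarantee (Theorem 4), and the matching lower bound (Theorem 7). Section 5 concludes. Table 1 collects the main symbols.

Table 1: Glossary

| Symbol | Meaning |
|---|---|
| $H$ | effective horizon $1/(1-\gamma)$ |
| $\mathcal L(\sigma)$ | loss of policy $\sigma$ |
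| $G^*(s,a)$, $G$ | importance of playing $a$ in $s$, and its upper bound |
| $\Pi$, $d$ | class of classifiers, and a bound on its dimension |
| $\Lambda(h)$, $\eta(h)$ | weighted and unweighted error of $h$, see (3) |
| $\Lambda$, $\eta$ | given bounds on these errors |
| $M$ | $\eta H$ |
| $\kappa$ | frontier of a partial policy |

## 2 Foundations

We consider a finite Markov decision process (MDP) with state space $\mathcal S$, action space $\mathcal A$ of size $A\ge2$, start distribution $D$, and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A *classifier* is a map $h:\mathcal S\to\mathcal A$. A *policy* $\sigma$ may randomize and may depend on earlier states and actions. Its value $\mathcal V(\sigma)$ is its expected discounted return from $D$, and its loss is $\mathcal L(\sigma)=\mathcal V(\pi^*)-\mathcal V(\sigma)$, where $\pi^*$ is optimal.

Fix an optimal action $a^*(s)$ in each state. A classifier *errs* at $s$ if $h(s)\ne a^*(s)$, even when the two actions are equally good. The importance of playing $a$ in $s$ is
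$$G^*(s,a)=V^*(s)-Q^*(s,a),$$
which we assume is at most $G$. The following is the policy-switching identity [Kakade and Langford, 2002; Li et al., 2007], stated for general policies.

**Lemma 1.** *For every policy $\sigma$, $\mathcal L(\sigma)=\mathbf E_\sigma\sum_{t\ge0}\gamma^tG^*(s_t,a_t)$. In particular, $\mathcal L(\sigma)\le GH$.*

*Proof.* Given the history through $a_t$, the mean of $V^*(s_t)-r_{t+1}-\gamma V^*(s_{t+1})$ is $G^*(s_t,a_t)$. Multiply by $\gamma^t$, take expectations, and sum. □

Let $\Pi$ be a class of classifiers with Natarajan dimension at most $d$, where $d\ge1$. For two actions this is the VC dimension. We use two standard facts.

First, $\Pi$ has at most $(kA^2)^d$ distinct restrictions to any $k$ states [Shalev-Shwartz and Ben-David, 2014, Lemma 29.4].

Second, suppose a family of events has at most $S$ restrictions to any $2m$ points. Let $\hat P$ be the empirical distribution of $m$ independent draws from $P$. If $m\theta\ge4(\ln S+\ln(8/\delta'))$, then with probability at least $1-\delta'$ every event $E$ in the family satisfies
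$$P(E)\le2\hat P(E)+\theta\qquad\text{and}\qquad\hat P(E)\le2P(E)+\theta.\tag{1}$$
This follows from the relative deviation inequalities [Boucheron et al., 2005, Theorem 5.1] and $2\sqrt{uv}\le u/2+2v$.

The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $d$, $A$, $H$ and $GH/\varepsilon$.

## 3 Classification-based Reinforcement Learning with a Label Budget

### 3.1 The Batch Bound

As in the batch setting of [Li et al., 2007], the *label* of a state $s$ consists of $a^*(s)$ and the values $Q^*(s,\cdot)$. In our notation, their Theorem 3 amounts to
$$\mathcal L(h)\le H\sum_{s\in\mathcal S}G^*(s,h(s)),\tag{2}$$
applied to the classifier that minimizes the right-hand side.

We let the learner choose its training states. It can run episodes from $D$, choose the actions, and request labels of states it visits. It learns about rewards only through labels, and its *budget* is the maximum number of requests. Our lower bounds hold even if it knows the transition probabilities and can request the label of any state.

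### 3.2 Weighted Error versus Unweighted Error

For a classifier $h$, define
$$\Lambda(h)=\sup_\sigma\mathbf E_\sigma\sum_{t\ge0}\gamma^tG^*(s_t,h(s_t)),\qquad
\eta(h)=\sup_{\sigma,t}\Pr\nolimits_\sigma\{h(s_t)\ne a^*(s_t)\}.\tag{3}$$
We have $\Lambda(h)\le H\max_sG^*(s,h(s))$. Hence $\Lambda(h)$ never exceeds the right-hand side of (2), and it can be smaller by a factor of $|\mathcal S|$.

Fix $\eta\in[0,1]$ and $\Lambda\ge0$, and put $M=\eta H$. Call $h\in\Pi$ *good* if $\eta(h)\le\eta$ and $\Lambda(h)\le\Lambda$. Since $\Lambda(h)\le\eta(h)HG$, we assume $\Lambda\le MG$ without loss of generality.

The learner is given $\Pi$ and the parameters $d,\gamma,G,\eta,\Lambda,\varepsilon$. It is *$\varepsilon$-competitive* if, in every problem with these parameters, its output $\hat\sigma$ satisfies
$$\mathbf E\,\mathcal L(\hat\sigma)\le\Lambda(h)+\varepsilon\quad\text{for every good }h.\tag{4}$$
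For $\eta=1$ and $\Lambda=GH$, every classifier is good. Then (4) gives the bound (2) for the best classifier, up to $\varepsilon$, with the sum replaced by a maximum.

We will show that the smallest budget of an $\varepsilon$-competitive learner is, up to logarithmic factors,
$$n^*=dH\left[1+\frac{(1+M)G}{\varepsilon}+\frac{M\Lambda G}{\varepsilon^2}\right].\tag{5}$$

### 3.3 Related Work

Guarantees of the form (4) are known in interactive imitation learning. Our contribution is their optimal cost.

Forward training [Ross and Bagnell, 2010] fits one classifier per time step. With cost-sensitive risk minimization and standard deviation bounds, it uses $\tilde O(dH^2G(\varepsilon+\Lambda)/\varepsilon^2)$ labels. This is the best bound we know that depends on $\Pi$ only through $d$ and assumes neither realizability nor coverage. It is the case $\eta=1$ of (5). For $\varepsilon\le G$, (5) is smaller by a factor of order at least $\min\{H,1/\eta\}$.

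DAgger and AggreVaTe [Ross et al., 2011; Ross and Bagnell, 2014] require a no-regret online learner, whose regret cannot in general be bounded in terms of $d$. For a finite class containing $a^*$, [Li and Zhang, 2025] obtain $\tilde O(GH\ln|\Pi|/\varepsilon)$ labels. Bounds through $\ln|\Pi|$ can be preferable for small classes, but $\ln|\Pi|$ may be of order $d\ln|\mathcal S|$. The agnostic method of [Li and Zhang, 2024] needs samples from a distribution covering all policies in its class. Bounds for learning from complete demonstrations [Foster et al., 2024; Joshi et al., 2025] give $\tilde O(dH^2G/\varepsilon)$ labels here when $a^*\in\Pi$. Methods based on regression or value classes [Sekhari et al., 2023; Viano et al., 2026] rest on different representation assumptions.

Our proofs borrow several ideas:

- Exponential weights over a cover, for distributions dominated by a fixed measure, come from smoothed online learning [Haghtalab et al., 2020].
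- Requesting labels in proportion to the experts' disagreement is due to [Castro et al., 2023]. Lemma 2 is a cost-sensitive, small-loss variant. For ordinary binary classification, [Hanneke, 2025] gives the corresponding optimal first-order label bound.
- Stopping a policy at its first disagreement with other classifiers appears in [Goel et al., 2026].
- Concentrating demonstrations on unresolved episodes appears in [Rajaraman et al., 2026].
- Our lower bound combines search with backtracking [Feige et al., 1994] with two devices from active learning, namely confining noise to a small region and hiding a single positive example (see [Hanneke and Yang, 2015]).

## 4 Focusing Attention Optimally

The learner builds its policy in stages. Each stage uses a few demonstrations to fix a region of the state space, and then learns accurately within that region. An episode that leaves the region passes to a later stage. We first describe the learning rule, then a single stage, then the whole algorithm, and finally the lower bounds.

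### 4.1 Selective Weighting

Let $F$ be a finite set of classifiers and let $\zeta\in(0,1/8]$. We maintain a distribution on $F$, initially uniform. At a state $s$, let $x(a)$ be the total weight of the classifiers choosing $a$. Let $a_0$ maximize $x$, and put $\mu=1-x(a_0)$. Define an action distribution $y$ and a request probability $q$ as follows.

- If $\mu>1/2$, set $q=1$ and $y=x$.
- If $\mu\le1/2$, set $q=\mu+\zeta$ and $y(a)=(1-\zeta/q)x(a)$ for $a\ne a_0$. Give the remaining probability to $a_0$.

Computing $y$ needs no label.

In each round, a state $s$ and a hidden cost vector $w\in[0,1]^{\mathcal A}$ are drawn from a law that may depend on the past. With probability $q$ we request $w$, multiply the weight of each $h$ by $\exp(-\zeta(w(h(s))-b)/q)$, and renormalize. Here $b=0$ in the first case above, and $b=w(a_0)$ in the second. A round may also be *empty*, with zero cost and no request.

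**Lemma 2.** *Let $e(s)=1-x(a^*(s))$. At every state, $q\le\zeta+2e(s)$ and $1-y(a^*(s))\le2e(s)$. Moreover, for every $h\in F$ and every fixed number of rounds, indexed by $r$,*
$$(1-4\zeta)\,\mathbf E\sum_r\langle y_r,w_r\rangle\le\mathbf E\sum_rw_r(h(s_r))+\frac{\ln|F|}{\zeta}.$$

*Proof.* The first claim follows from $\mu\le e(s)$. For the second, if $\mu>1/2$ or $a^*(s)=a_0$, then $y(a^*(s))\ge x(a^*(s))$. In the remaining case $e(s)\ge1/2$.

Let $Z$ indicate a request, and put $\hat w(a)=Z(w(a)-b)/q$. Then $|\zeta\hat w(a)|\le1$. Since $e^{-z}\le1-z+z^2$ for $z\ge-1$, the logarithm of the total unnormalized weight increases in one round by at most
$$-\zeta\langle x,\hat w\rangle+\zeta^2\sum_ax(a)\hat w(a)^2.$$
The final total weight is at least the final weight of $h$. Summing over rounds and taking expectations gives
$$\mathbf E\sum_r\big(\langle x_r,w_r\rangle-v_r\big)\le\mathbf E\sum_rw_r(h(s_r))+\frac{\ln|F|}{\zeta},
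\qquad v=\frac\zeta q\sum_ax(a)(w(a)-b)^2.$$
It remains to show that $\langle x,w\rangle-v\ge(1-4\zeta)\langle y,w\rangle$.

If $\mu>1/2$, this holds because $y=x$ and $v\le\zeta\langle x,w\rangle$. Otherwise, put $u=\sum_{a\ne a_0}x(a)w(a)$. Using $(w(a)-b)^2\le w(a)+b$ for $a\ne a_0$, we have
$$v\le\frac\zeta q(u+\mu b),\qquad\langle x,w\rangle=\langle y,w\rangle+\frac\zeta q(u-\mu b).$$
As $\mu\le q$, it follows that $\langle x,w\rangle-v\ge\langle y,w\rangle-2\zeta b$. Finally, $y(a_0)\ge1/2$ implies $b\le2\langle y,w\rangle$. □

### 4.2 A Single Stage

Assume $0<\varepsilon\le GH$. Let $T$ be the least power of two that is at least $H\ln(8GH/\varepsilon)$, and set
$$J=\Big\lceil\log_2\frac{8GH}{\varepsilon}\Big\rceil,\quad
\zeta=\frac{\varepsilon}{8\varepsilon+32\Lambda},\quad
\alpha=\frac{\varepsilon}{16GTJ},\quad
\delta=\frac{\varepsilon}{16GH},\quad
\delta'=\frac{\delta}{3TJ}.$$
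Let $m(\theta)$ be the least positive integer $m$ satisfying
$$m\theta\ge4\big(2d\ln(2mTA^2)+\ln(8/\delta')\big).$$
For every $\theta$ used below, $m(\theta)=\tilde O(d/\theta)$. Finally, put
$$R=\Big\lceil\frac{d\ln(m(\alpha)A^2)}{\zeta\alpha}\Big\rceil=\tilde O\Big(\frac{dHG}{\zeta\varepsilon}\Big).$$

A *partial policy* prescribes the actions before a stopping time $\kappa$, called its *frontier*. A stage extends a partial policy within an integer interval $I=[t_0,t_1)\subseteq[0,T)$, where $\kappa\ge t_0$ always holds. An episode is *pending* if $\kappa<t_1$.

Given a classifier $g$ and a randomized action rule $y$, the *$(g,y)$-extension* acts on pending episodes from time $\kappa$. It draws actions from $y$. It stops just after playing an action different from $g(s_t)$, or on reaching time $t_1$. The steps at which it acts are *active*, and the time following its last active step is the new frontier.

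---
**Algorithm 1** Stage$(I,p)$, where $p$ bounds the probability of being pending.

1. **Choose a guide.** Run $m(p/128)$ episodes of the partial policy. Continue each pending episode to time $t_1$ by requesting labels and playing $a^*$. Let $g\in\Pi$ minimize the number of continuations on which it errs at least once.

   A *probe* now runs the partial policy followed by $g$, and draws $t$ uniformly from $I$. It returns $s_t$ if $\kappa\le t$, and nothing otherwise.

2. **Screen.** Put $\varphi=\eta+p\min\{\zeta,1/(128|I|)\}$. Draw $m(\varphi)$ probes and label the states returned. Keep the classifiers that err on at most $3\varphi\,m(\varphi)$ probes. If there are none, keep an arbitrary one.

3. **Thin.** Draw $m(\alpha)$ unlabelled probes. Let $F$ contain one kept classifier for each pattern of actions that kept classifiers produce on these probes.

4. **Weigh.** Run selective weighting on $F$ for $R$ rounds. In round $r$, run a fresh episode with the $(g,y_r)$-extension and draw $t$ uniformly from $I$. If step $t$ is active, present $s_t$ with costs $w(a)=\gamma^tG^*(s_t,a)/G$. Otherwise the round is empty.

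5. **Extend.** Append the $(g,y_r)$-extension to the partial policy, with $r$ drawn uniformly from $\{1,\dots,R\}$ once per episode.

---

We call the samples of steps 1–3 *representative* if (1) holds for the following families, respectively:

- the events "$h$ errs somewhere on the continuation", with $\theta=p/128$;
- the events "$h$ errs on the probe", with $\theta=\varphi$;
- the events "$h$ and $h'$ disagree on the probe", with $\theta=\alpha$.

Here $h$ and $h'$ range over $\Pi$. Each family has at most $(2mTA^2)^{2d}$ restrictions to $2m$ draws. So, conditionally on the past, each sample fails to be representative with probability at most $\delta'$.

For the extension appended in step 5, define the following expectations over a fresh episode:
$$\ell=\mathbf E\sum_{t\text{ active}}\gamma^tG^*(s_t,a_t),\qquad
\ell(h)=\mathbf E\sum_{t\text{ active}}\gamma^tG^*(s_t,h(s_t)).$$
Both depend on the training data.

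**Lemma 3.** *Suppose that an episode is pending with probability at most $p$, that the three samples are representative, and that $h$ is good.*

*(a) If $\eta|I|\le p/128$, then for every outcome of step 4, an episode remains pending after the stage with probability at most $p/2$.*

*(b) Each round of step 4 requests a label with conditional probability at most $15\zeta p+14\eta$.*

*(c) With expectations taken over step 4, $(1-4\zeta)\mathbf E\,\ell\le\mathbf E\,\ell(h)+2\alpha G|I|$.*

*Proof.* Let $\nu(s)$ be the probability that a probe returns $s$. The total mass of $\nu$ is at most $p$. Before any active step, an extension has played only actions of $g$. Therefore, for every rule $y$,
$$\frac1{|I|}\sum_{t\in I}\Pr\{t\text{ is active},\ s_t=s\}\le\nu(s).\tag{6}$$

The partial policy followed by $g$ is a policy, so (3) gives $\nu(h\ne a^*)\le\eta\le\varphi$. By (1), $h$ survives screening, and every survivor $h'$ has $\nu(h'\ne a^*)\le7\varphi$. Averaging over the weights of round $r$ gives
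$$\sum_s\nu(s)e_r(s)\le7\varphi.\tag{7}$$

(a) Put $\theta=p/128$. Let $f(h')$ be the probability that $h'$ errs on the continuation in one episode of step 1. The partial policy followed by $a^*$ is a policy, so $f(h)\le\eta|I|\le\theta$. By (1) and the choice of $g$, we get $f(g)\le7\theta$.

Fix $r$. If an episode remains pending, then $a_t\ne g(s_t)$ at an active step. At that step either $g$ errs or $a_t\ne a^*(s_t)$.

Before the first active error of $g$, all active actions agree with $g$, and hence with $a^*$. The first possibility therefore has probability at most $f(g)$. By Lemma 2, (6) and (7), the expected number of active steps with $a_t\ne a^*(s_t)$ is at most $14\varphi|I|\le28\theta$. The total is at most $35\theta<p/2$. Now average over $r$.

(b) By Lemma 2, (6) and (7), the probability is at most
$$\sum_s\nu(s)(\zeta+2e_r(s))\le\zeta p+14\varphi\le15\zeta p+14\eta.$$

(c) Some $\tilde h\in F$ agrees with $h$ on the probes of step 3, so $\nu(\tilde h\ne h)\le\alpha$. By (6), the expected cost of $\tilde h$ in any round exceeds that of $h$ by at most $\alpha$. Also, $\ln|F|\le d\ln(m(\alpha)A^2)\le\zeta\alpha R$. Apply Lemma 2 to $\tilde h$ and multiply by $G|I|/R$. □

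### 4.3 The Upper Bound

A stage halves the pending probability, provided its interval is short enough. The errors of a good classifier may concentrate on the episodes that remain, so later stages need shorter intervals.

Put $p_j=2^{-j}$. Let $B_j$ be the largest power of two in $[1,T]$ satisfying $\eta B_j\le p_j/128$, or $1$ if there is none. Then $B_{j+1}$ divides $B_j$. If $B_j<T$, then $2\eta B_j>p_j/128$. Hence, in all cases,
$$p_j\,T/B_j\le1+256\,\eta T.\tag{8}$$

---
**Algorithm 2** Multiscale focused learning.

Start with the empty partial policy, for which $\kappa=0$. Divide $[0,T)$ into intervals of length $B_0$ and call Build$(0,I)$ on them from left to right. From time $T$ onward, play a fixed action.

Build$(j,I)$:

1. If $j=J$, extend pending episodes to the end of $I$ with a fixed action, and return.
2. Run Stage$(I,p_j)$.
3. If $|I|>1$, divide $I$ into intervals of length $B_{j+1}$ and call Build$(j+1,\cdot)$ on them from left to right.

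---

A stage on a unit interval leaves no episode pending. By induction, each call to Build begins with $\kappa\ge t_0$ and ends with $\kappa\ge t_1$. The output is therefore a policy, and it needs no labels when executed.

**Theorem 4.** *Let $\eta\in[0,1]$, $0\le\Lambda\le MG$ and $0<\varepsilon\le GH$. There is a budget $n=\tilde O(n^*)$ such that Algorithm 2, stopped with an arbitrary output if it would exceed that budget, is $\varepsilon$-competitive. It runs a number of episodes polynomial in $d$, $H$, $GH/\varepsilon$ and $\ln A$.*

*Proof.* Fix a good $h$, and first consider the algorithm without a budget. There are at most $TJ$ stages, which gives the bound on episodes. Number the stages in order of execution. Let $\mathcal G_k$ be the event that all samples of steps 1–3 are representative up to and including stage $k$, and let $\mathcal G=\bigcap_k\mathcal G_k$. Then $\Pr(\mathcal G)\ge1-\delta$.

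*Pending probabilities.* As long as all earlier samples are representative, a call at level $j$ starts with pending probability at most $p_j$. This is trivial for $j=0$. A call with children has $|I|>1$, so $\eta|I|\le p_j/128$ and Lemma 3(a) applies. Frontiers only advance, so an episode pending for a child was still pending after its parent's stage. The claim follows by induction.

*Loss.* Write $I_k$, $\ell_k$ and $\ell_k(h)$ for the quantities of stage $k$. Later stages do not change them. The event $\mathcal G_k$ is determined before step 4 of stage $k$. Since $\mathcal G\subseteq\mathcal G_k$ and costs are nonnegative, Lemma 3(c) gives
$$(1-4\zeta)\,\mathbf E[\mathbf 1_{\mathcal G}\,\ell_k]\le\mathbf E\,\ell_k(h)+2\alpha G|I_k|.$$

The active steps of different stages are distinct steps of the final policy. Hence $\sum_k\ell_k(h)\le\Lambda(h)$ for every outcome of training. Intervals at the same level are disjoint, so $\sum_k|I_k|\le TJ$. Using $(1-4\zeta)^{-1}\le1+8\zeta\le2$ and $8\zeta\Lambda\le\varepsilon/4$, we obtain
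$$\mathbf E\Big[\mathbf 1_{\mathcal G}\sum_k\ell_k\Big]\le(1+8\zeta)\Big(\Lambda(h)+\frac\varepsilon8\Big)\le\Lambda(h)+\frac\varepsilon2.$$

On $\mathcal G$, the fixed actions at level $J$ contribute at most $p_JGH\le\varepsilon/8$. The steps from time $T$ onward contribute at most $\gamma^TGH\le\varepsilon/8$. By Lemma 1,
$$\mathbf E[\mathbf 1_{\mathcal G}\,\mathcal L(\hat\sigma)]\le\Lambda(h)+3\varepsilon/4.\tag{9}$$

*Labels.* Consider a stage at level $j$, while all completed samples are representative. For each episode, take the conditional expected number of requests given the past. These expectations sum to at most

- $m(p_j/128)\,p_j|I|=\tilde O(d|I|)$ in step 1;
- $m(\varphi)\,p_j=\tilde O(d|I|+d/\zeta)$ in step 2;
- $R(15\zeta p_j+14\eta)$ in step 4, by Lemma 3(b).

There are at most $T/B_j\le T$ stages at level $j$. By (8), their total is at most
$$\tilde O(dT/\zeta)+15R\zeta(1+256\eta T)+14R\eta T.$$
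Substitute the value of $R$ and $1/\zeta=8+32\Lambda/\varepsilon$, use $\Lambda\le MG$ in the first term, and sum over the $J$ levels. This gives a deterministic bound $\bar n=\tilde O(n^*)$.

Let $Y_i\in[0,T]$ count the requests in the $i$th training episode, replaced by zero once a completed sample has failed to be representative. The conditional means of the $Y_i$ sum to at most $\bar n$. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbf E\exp(\sum_iY_i/T)\le\exp(2\bar n/T)$. By Markov's inequality, $\sum_iY_i$ exceeds
$$n=\lceil2\bar n+T\ln(1/\delta)\rceil$$
with probability at most $\delta$.

Take this $n$ as the budget. Failure of $\mathcal G$ and exhaustion of the budget together add at most $2\delta GH=\varepsilon/8$ to (9). This proves (4). □

### 4.4 Matching Lower Bounds

Throughout this subsection, $H\ge40$ and $K=\lfloor H/4\rfloor$. Thus $K\ge\max\{10,H/5\}$, and $\gamma^t\ge1-t/H\ge1/2$ for $t\le2K$.

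Our examples have actions $0$ and $1$ and known transitions. Every reward is $0$ or $-G$, and each state has an action with reward $0$. Hence $V^*=0$, and $Q^*(s,\cdot)$ is the reward vector at $s$. Each example has an absorbing state where both rewards, the action $a^*$, and all classifiers equal $0$.

In the first example, any policy with few mistakes must spell out much of a hidden string.

**Lemma 5.** *Let $p,q,\rho\in(0,1]$ and $\beta>0$, and suppose $nq\rho^2\le dK/10$. For every learner with budget $n$, there are a problem and a classifier $h\in\Pi$ such that*
$$\eta(h)\le p,\qquad\Lambda(h)\le pq(1-\rho)GK+\beta,\qquad
\mathbf E\,\mathcal L(\hat\sigma)\ge\Lambda(h)+\frac{pq\rho GK}{8}-\beta.$$
*If $\rho=1$, then $\Lambda(h)=0$. If $q=\rho=1$, then also $\eta(h)=0$.*

*Proof.* *Transitions.* With probability $1-p$, an episode starts in the absorbing state. Otherwise it starts at the root of one of $d$ binary trees of depth $K$, chosen uniformly. It then runs for $K$ blocks of two steps each and is absorbed.

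Identify nodes with binary strings. A block at node $v$ *displays* $v0$ at its first step and $v1$ at its second. The walk moves to the first displayed child at which action $1$ was played. If both actions were $0$, it moves to the parent of $v$, or stays put if $v$ is the root.

A state records the tree, the time, the node, any earlier action in the block, and a tag. The tag is drawn afresh at every step, uniformly from $\{1,\dots,N\}$. We will let $N\to\infty$.

*Classifiers.* For $X=(x_1,\dots,x_d)$ with $x_i\in\{0,1\}^K$, let $h_X$ play $1$ in tree $i$ exactly when the displayed string is a prefix of $x_i$. Let $\Pi$ consist of these classifiers. If two states in one tree can both receive action $1$, then one displayed string is a prefix of the other. Action $1$ on the longer string then forces action $1$ on the shorter. No two states in one tree are shattered, so the VC dimension is at most $d$.

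*Rewards.* Draw $X$ uniformly. Then, independently for each tree state $s$, fix its rewards as follows:

- with probability $1-q$, both rewards are $0$, and $a^*(s)=0$;
- with probability $q(1+\rho)/2$, action $h_X(s)$ earns $0$ and the other earns $-G$;
- with probability $q(1-\rho)/2$, action $h_X(s)$ earns $-G$ and the other earns $0$.

The classifier $h_X$ errs only in the trees, so $\eta(h_X)\le p$. The last two assertions of the lemma also hold for every realization. Put
$$\Lambda_0=\tfrac12pq(1-\rho)G\sum_{t<2K}\gamma^t\le pq(1-\rho)GK.$$
For each of the finitely many untagged tree states, the cost of $h_X$ averaged over the tags converges in probability to $q(1-\rho)G/2$. No policy influences the tags. Hence $\Lambda(h_X)\to\Lambda_0$ in probability.

*Information.* Let $\mathcal O$ be the learner's transcript, including its random seed. A repeated request gives no information. For a new request, compare the law of the answer with the law assigning $1-q$ to a tie and $q/2$ to each other answer. Given $X$ and the past, the relative entropy is
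$$q\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+\rho}2)\,\big\|\,\mathrm{Ber}(\tfrac12)\big)\le q\rho^2.$$
The chain rule and the independence of the $x_i$ give the mutual information bound
$$\sum_i\mathsf I(x_i;\mathcal O)\le\mathsf I(X;\mathcal O)\le nq\rho^2.$$

Run the output policy in tree $i$. Let $\lambda(v)$ be the length of the common prefix of $v$ and $x_i$, and let $v_K$ be the final node. Given $\mathcal O$, the run is independent of $X$ and the rewards. Thus $\mathsf I(x_i;v_K)\le\mathsf I(x_i;\mathcal O)$.

If $v_K$ were independent of $x_i$, we would have $\Pr\{\lambda(v_K)\ge k\}\le2^{-k}$, and so $\mathbf E(3/2)^{\lambda(v_K)}\le2$. The variational inequality $\mathbf E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbf E_Qe^f$ therefore gives
$$\mathbf E\,\lambda(v_K)\le\frac{\mathsf I(x_i;\mathcal O)+\ln2}{\ln(3/2)}\le\tfrac52\,\mathsf I(x_i;\mathcal O)+2.$$
Averaged over $i$, this is at most $K/4+2\le K/2$.

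*Mistakes.* Let $W$ count the blocks in which the policy disagrees with $h_X$. Consider the potential $2\lambda(v)-|v|$, which starts at zero. A block agreeing with $h_X$ moves to the correct child if $v$ is a prefix of $x_i$, and to the parent otherwise. In both cases the potential increases by one. Any other block decreases it by at most one. Hence
$$\lambda(v_K)\ge2\lambda(v_K)-|v_K|\ge K-2W.$$
It follows that $\mathbf EW\ge K/4$, conditionally on entering a tree.

*Loss.* Condition on $X$, the transcript and the run. A state whose label was never requested still has the reward law specified above. The expected cost of action $a$ there is
$$q(1-\rho)G/2+q\rho G\,\mathbf 1\{a\ne h_X(s)\}.$$
Each step in a tree visits a requested state with probability at most $n/N$. Lemma 1 now gives
$$\mathbf E\,\mathcal L(\hat\sigma)\ge\Lambda_0+pq\rho GK/8-2KGn/N,$$
where the expectation includes the random problem.

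The loss is bounded, and $\Lambda(h_X)\to\Lambda_0$ in probability. For large $N$, some realization therefore has both $\Lambda(h_X)\le\Lambda_0+\beta/2$ and expected loss at least $\Lambda_0+pq\rho GK/8-\beta/2$. □

The second example supplies the remaining term of (5). It also shows what is lost by returning a single classifier.

**Lemma 6.** *Let $C\ge1$ be an integer, and suppose $n\le dCK/32$. For every learner with budget $n$, there is a problem with $a^*\in\Pi$ on which $\mathbf E\,\mathcal L(\hat\sigma)\ge G/(4C)$. If the learner always returns a member of $\Pi$, there is such a problem with $\mathbf E\,\mathcal L(\hat\sigma)\ge KG/(4C)$.*

*Proof.* There are $d$ groups of $C$ corridors, each corridor having $K$ positions. An episode starts at the beginning of a uniformly chosen corridor. Action $0$ advances along it. Action $1$ enters a side chain of $K$ states, private to the current position, along which both actions advance. Corridors and side chains end in the absorbing state.

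In each group $i$, draw a special position $x_i$ uniformly from the $CK$ positions. The classifier $h_X$ plays $1$ exactly at the special positions and on their side chains. Let $\Pi$ consist of all such classifiers. Within a group, different choices of $x_i$ give disjoint positive sets, so the VC dimension is at most $d$. An action earns $0$ if it agrees with $h_X$, and $-G$ otherwise.

A request in group $i$ tests whether $x_i$ equals one position. After training, run the output once in each corridor, and call the first position at which it plays $1$ a *guess*. There are at most $C$ guesses per group.

Let $n_i$ count the requests in group $i$. Fix the other special positions and all randomness except $x_i$. As long as the answers in group $i$ are negative, its tests and subsequent guesses follow a fixed list. Therefore
$$\Pr\{x_i\text{ is tested or guessed}\}\le\Pr\{n_i>4n/d\}+\frac{4n/d+C}{CK}.$$
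Averaged over $i$, this is at most $1/4+1/8+1/10<1/2$.

If $x_i$ is not guessed, the run in its corridor makes a mistake, at a discounted cost of at least $G/2$. That corridor has probability $1/C$ within its group. This proves the first bound.

A member of $\Pi$ with the wrong special position enters the wrong side chain and errs at all $K$ of its states, at a discounted cost of at least $KG/2$. This proves the second bound. □

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. For all $d\ge1$, $H\ge40$, $\eta\in[0,1]$, $0\le\Lambda\le MG$ and $0<\varepsilon\le GH/160$, every $\varepsilon$-competitive learner has budget at least $c\,n^*$, even for two actions.*

*Proof.* It suffices to prove a lower bound for each term of (5). In each use of Lemma 5 we take $\beta$ sufficiently small.

First take $p=q=\rho=1$ in Lemma 5. The classifier $h$ is good, and $GK/8>\varepsilon$. Hence $n>dK/10=\Omega(dH)$.

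Next, if $\varepsilon\le G/8$, take $C=\lfloor G/(8\varepsilon)\rfloor$ in Lemma 6. This gives $n=\Omega(dHG/\varepsilon)$. If $\varepsilon>G/8$, the same bound follows from $n=\Omega(dH)$.

It remains to prove
$$n=\Omega\left(dH\,\frac{MG(\varepsilon+\Lambda)}{\varepsilon^2}\right).\tag{10}$$
If $\varepsilon>MG/160$, then $\Lambda\le MG$ makes the fraction at most $160\cdot161$, and (10) follows from $n=\Omega(dH)$. Otherwise, take $p=\eta$ and define $q$ and $\rho$ by
$$q\rho=\frac{16\varepsilon}{\eta GK},\qquad q(1-\rho)=\frac{\Lambda}{10\eta GK}.$$
Since $\eta K\ge M/5$, both quantities are at most $1/2$, so $q\le1$.

If $nq\rho^2\le dK/10$, Lemma 5 provides a good $h$ with $\mathbf E\,\mathcal L(\hat\sigma)\ge\Lambda(h)+2\varepsilon-\beta$. (When $\Lambda=0$, we have $\rho=1$ and so $\Lambda(h)=0$.) This contradicts (4). Therefore
$$n>\frac{dK}{10}\cdot\frac{q}{(q\rho)^2}=\frac{d\eta GK^2(16\varepsilon+\Lambda/10)}{2560\,\varepsilon^2},$$
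which gives (10). □

The algorithm of [Li et al., 2007] returns a single classifier, and their closing section proposes pruning training states of low importance. Either restriction can cost a factor of $H$ in labels.

**Corollary 8.** *Let $H\ge40$, $\varepsilon\le GH/160$ and $\eta=\Lambda=0$, so that $n^*=dH(1+G/\varepsilon)$. An $\varepsilon$-competitive learner needs $\Omega(dH^2G/\varepsilon)$ labels if it either (a) always returns a member of $\Pi$, or (b) ignores $a^*(s)$ at states where all actions have importance zero.*

*Proof.* For (a), take $C=\lfloor KG/(8\varepsilon)\rfloor$ in Lemma 6.

For (b), apply Lemma 5 with $p=\rho=1$ and $q=16\varepsilon/(GK)$. In the resulting problem, redefine $a^*(s)=h_X(s)$ at every tie. Then $\eta(h_X)=\Lambda(h_X)=0$, while the learner's behavior and loss are unchanged. Hence $n>dK/(10q)=dK^2G/(160\varepsilon)$. □

## 5 Future Work and Conclusions

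Several questions remain. Algorithm 2 is given $\eta$ and $\Lambda$, and its loss guarantee holds in expectation. It enumerates the sets $F$, which can be exponentially large in $d$, and we do not know whether a few calls to a cost-sensitive classification routine can attain the same budget. It would also be useful to replace the worst per-step error $\eta(h)$ by an error averaged over time.

We have determined, up to logarithmic factors, how many labelled states are needed for an importance-weighted policy-loss guarantee. In terms of the budget, put $\tau=dHG/n$. Once $n$ exceeds $dH$ by a polylogarithmic factor, Theorem 4 gives, for every good $h$,
$$\mathbf E\,\mathcal L(\hat\sigma)\le\Lambda(h)+\tilde O\big(\sqrt{M\Lambda\tau}+(1+M)\tau\big),$$
and Theorem 7 shows that no term of the remainder can be removed.

## References

[Boucheron et al., 2005] Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

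[Castro et al., 2023] Castro, R. M., Hellström, F., and van Erven, T. Adaptive selective sampling for online prediction with experts. In *NeurIPS*.

[Feige et al., 1994] Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018.

[Foster et al., 2024] Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. In *NeurIPS*.

[Goel et al., 2026] Goel, S., Pei, J., and Wang, J. Learning when to stop: Selective imitation learning under arbitrary dynamics shift. arXiv:2605.09183.

[Haghtalab et al., 2020] Haghtalab, N., Roughgarden, T., and Shetty, A. Smoothed analysis of online and differentially private learning. In *NeurIPS*.

[Hanneke, 2025] Hanneke, S. Agnostic active learning is always better than passive learning. In *NeurIPS*.

[Hanneke and Yang, 2015] Hanneke, S. and Yang, L. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16.

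[Joshi et al., 2025] Joshi, N., Vardi, G., Block, A., Goel, S., Li, Z., Misiakiewicz, T., and Srebro, N. A theory of learning with autoregressive chain of thought. arXiv:2503.07932.

[Kakade and Langford, 2002] Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. In *ICML*, pages 267–274.

[Li et al., 2007] Li, L., Bulitko, V., and Greiner, R. Focus of attention in reinforcement learning. *Journal of Universal Computer Science*, 13(9):1246–1269.

[Li and Zhang, 2024] Li, Y. and Zhang, C. Agnostic interactive imitation learning: New theory and practical algorithms. In *ICML*. arXiv:2312.16860.

[Li and Zhang, 2025] Li, Y. and Zhang, C. Interactive and hybrid imitation learning: Provably beating behavior cloning. In *NeurIPS*. arXiv:2412.07057.

[Rajaraman et al., 2026] Rajaraman, N., Huang, A., Dudík, M., Schapire, R., Foster, D. J., and Krishnamurthy, A. Learning to reason with curriculum I: Provable benefits of autocurriculum. arXiv:2603.18325.

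[Ross and Bagnell, 2010] Ross, S. and Bagnell, J. A. Efficient reductions for imitation learning. In *AISTATS*.

[Ross and Bagnell, 2014] Ross, S. and Bagnell, J. A. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979.

[Ross et al., 2011] Ross, S., Gordon, G. J., and Bagnell, J. A. A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*.

[Sekhari et al., 2023] Sekhari, A., Sridharan, K., Sun, W., and Wu, R. Selective sampling and imitation learning via online regression. arXiv:2307.04998.

[Shalev-Shwartz and Ben-David, 2014] Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

[Viano et al., 2026] Viano, L., Moulin, A., Huang, A., Cevher, V., Amortila, P., and Foster, D. J. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617.
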